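\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]

\title{An Intermediate Value Proof that Custom Gradient Estimators\\ Track the Straight-Through Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schoenbauer, Moro, Lew and Howard showed that, in quantization-aware training with SGD or Adam, a positive Lipschitz gradient estimator can be exchanged for the straight-through estimator at a per-step cost quadratic in the learning rate. We prove each of their two main theorems in one paragraph, directly from the definitions. The main simplification concerns Adam: by the intermediate value theorem, the estimator multiplies Adam's denominator by exactly its value at a single point. This removes the asymptotic expansions of the two moments and of their quotient, and gives an explicit error term that does not depend on the gradients. For SGD, the constant originally printed omits a factor and can fail. We prove a bound that is at least as strong as the corrected one, and that implies the printed one under a normalization which excludes no positive estimator.
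\end{abstract}

\section{Introduction}

\textbf{Training through a quantizer.} Rounding has no useful derivative, so quantization-aware training (QAT) backpropagates through a substitute, called a \emph{gradient estimator}. The simplest substitute is the constant $1$, the straight-through estimator (STE) \cite{bengio}. Schoenbauer, Moro, Lew and Howard \cite{smlh} proved that more elaborate choices change little. A network with a custom estimator and a suitably configured network with the STE drift apart at each step only through the difference between their loss gradients, plus a term of order $\eta^2$, where $\eta$ is the learning rate.

\textbf{One inequality suffices.} Most of the work in \cite{smlh} goes into Adam, whose step is a nonlinear function of the whole gradient history. We show that for both optimizers the estimator enters the comparison only through ratios of its values at nearby points. The hypotheses say directly that these ratios are close to $1$.

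\textbf{This paper contributes the following:}
\begin{enumerate}
\item A proof of the SGD theorem \cite[Theorem 5.1]{smlh} from one integral identity, with a corrected constant (Theorem \ref{thm:sgd}).
\item A proof of the Adam theorem \cite[Theorem 5.2]{smlh} from one use of the intermediate value theorem, with an explicit constant (Theorem \ref{thm:adam}).
\end{enumerate}

\textbf{Guide for the reader:} The complete proofs consist of Equation \ref{eq:ratio} and Appendices \ref{app:sgd} and \ref{app:adam}. They use no lemma from \cite{smlh} and nothing beyond first-year calculus. The other appendices contain an extension and examples that delimit the statements.

\section{Background and Related Work}

\textbf{Quantizers and estimators.} A uniform quantizer $Q$ takes finitely many values and is constant on intervals called \emph{bins}. Their endpoints are the \emph{boundary points}, and every bounded bin has length $\Delta$. A binary quantizer has one boundary point and no bounded bin. The backward pass replaces $Q'$ by the derivative of a surrogate $\hat Q$, which we denote by $q:=\hat Q'$.

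\textbf{The earlier proof.} The only previous proof of the two theorems that we know of is in \cite{smlh}. For SGD it applies Taylor's theorem to a change of variables $M$, within a theorem on general update rules (Theorem C.1 there). For Adam it combines five ingredients:
\begin{enumerate}[label=(\roman*),nosep]
\item a second theorem on general update rules (Theorem E.1);
\item a step size bound quoted from \cite{adam};
\item an expansion of the first moment, obtained by bounding $\log q$, exponentiating, and perturbing the decay rate (Theorem D.2);
\item an analogous expansion of the second moment;
\item an expansion of the resulting quotient.
\end{enumerate}
We keep the map $M$ from \cite{smlh}, as well as the idea that $q$ changes little along a short path. Our SGD proof is a streamlined form of theirs. Our Adam proof replaces (iii)--(v) by an exact identity and needs neither (i) nor (ii).

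\textbf{Changes of variables.} Helwegen et al.\ \cite{helwegen} showed that, for binary networks trained with the STE, rescaling the learning rate can be traded for rescaling the initial weights. Ajanthan et al.\ \cite{ajanthan} related the STE to mirror descent. The two SGD runs below can be viewed as natural gradient descent and mirror descent for the metric $1/q$. Gunasekar, Woodworth and Srebro \cite{gunasekar} explain that these methods discretize the same flow.

\textbf{Rescaling the input to Adam.} Kingma and Ba \cite{adam} noted that Adam is invariant under a constant positive rescaling of the gradients. Fern\'andez-Hern\'andez et al.\ \cite{fernandez} study time-varying gradient magnitudes in continuous time, expanding the two moments separately along smooth nonvanishing gradient paths. We use one standard device from analyses of Adam \cite{adam,reddi}: each term of the numerator is bounded using the matching term of the denominator.

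\section{Gradient Descent Terminology}
\label{sec:terminology}

Fix one weight, with value $w_t$ at step $t\ge0$, and let $x_t$ be the derivative of the loss with respect to $Q(w_t)$. As in \cite{smlh}, $x_t$ is determined by the quantized weights of the network and the data, whose order we fix. The optimizer receives the numbers $z_i=q(w_i)x_i$ and sets
\[
w_{t+1}=w_t+g^{(t)}(z,\eta),
\]
where $g^{(t)}$ depends on the entries $z_0,\dots,z_t$ of the sequence $z$.

\textbf{SGD.} Here $g^{(t)}(z,\eta)=-\eta z_t$.

\textbf{Adam.} For $\beta_1,\beta_2\in[0,1)$, writing out the two bias-corrected moving averages gives
\begin{equation}
\label{eq:adam}
g^{(t)}(z,\eta)=-\eta\,\frac{\sum_{i=0}^t a_{t,i}z_i}{\|z\|_t},
\qquad
\|z\|_t:=\Big(\sum_{i=0}^t b_{t,i}z_i^2\Big)^{1/2},
\end{equation}
where
\[
a_{t,i}=\frac{(1-\beta_1)\beta_1^{t-i}}{1-\beta_1^{t+1}},
\qquad
b_{t,i}=\frac{(1-\beta_2)\beta_2^{t-i}}{1-\beta_2^{t+1}}.
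\]
The exponent is $t+1$ because steps are counted from zero. Following \cite[Appendix E]{smlh}, we set Adam's stabilizing constant $\epsilon$ to zero. A step with zero denominator is taken to be zero.

\section{Intuition}

\textbf{The exchange rate story.} A trader converts each day's gain or loss into a foreign currency at that day's rate. The root mean square of the converted amounts equals that of the original amounts times some effective rate. However erratic the amounts are, this effective rate lies between the lowest and highest daily rates. If the rate moves continuously, the effective rate was actually quoted at some moment.

\textbf{The rate is the gradient estimator.} The amounts are the gradients $x_i$, the daily rates are the values $q(w_i)$, and the root mean square is Adam's denominator. The effective rate is $q(\xi)$ for some point $\xi$ that the weight has passed over. So the estimator multiplies the $i$th term of Adam's step by exactly $q(w_i)/q(\xi)$. SGD has no denominator, but the map $M$ supplies one, since its derivative is proportional to $1/q$.

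\section{Main Results}

\subsection{Definitions and Notation}

\textbf{The factor $\alpha$ and the map $M$.} The following definitions are from \cite{smlh}. For a multi-bit quantizer, $q$ is assumed to be \emph{cyclical}, meaning that it repeats from one bounded bin to the next. With $[w_-,w_+]$ a bounded bin and $w_b$ a boundary point, put
\[
\alpha:=\frac{\Delta}{\int_{w_-}^{w_+}ds/q(s)},
\qquad
M(w):=w_b+\alpha\int_{w_b}^{w}\frac{ds}{q(s)}.
\]
For a binary quantizer put $\alpha:=1$. These choices make $M$ fix every boundary point. The proofs use only $M'=\alpha/q$.

\textbf{The two networks.} We compare $\hat Q$-net, which uses the estimator $q$ and learning rate $\eta$, with $STE$-net, which uses the estimator $1$. We write $w_t,x_t$ for a weight and its loss gradient in $\hat Q$-net, and $u_t,y_t$ for their counterparts in $STE$-net. Table \ref{tab:models} configures $STE$-net and defines the \emph{alignment error} $E^{(t)}$.

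\begin{table}[h]
\centering
\caption{$STE$-net and the alignment error for each optimizer}
\label{tab:models}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Optimizer} & \textbf{Learning rate} & \textbf{Initial weight $u_0$} & $E^{(t)}$\\ \hline
SGD & $\alpha\eta$ & $M(w_0)$ & $|M(w_t)-u_t|$\\ \hline
Adam & $\eta$ & $w_0$ & $|w_t-u_t|$\\ \hline
\end{tabular}
\end{table}

\textbf{The ratio bound.} If $|q|\ge L_->0$ and $q$ is $L'$-Lipschitz, then for all $w$ and $\xi$,
\begin{equation}
\label{eq:ratio}
\left|\frac{q(w)}{q(\xi)}-1\right|=\frac{|q(w)-q(\xi)|}{|q(\xi)|}\le K|w-\xi|,
\qquad K:=\frac{L'}{L_-}.
\end{equation}

\subsection{Theorem Statements}

The first theorem treats SGD, where both the learning rate and the initial weight are adjusted.

\begin{theorem}
\label{thm:sgd}
Train the two networks with SGD as in Table \ref{tab:models}, and assume:
\begin{enumerate}[label=\thetheorem.\arabic*,leftmargin=4em]
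\item $0<L_-\le|q(w)|\le L_+$ for all $w$. (\textbf{Two-sided bound})
\item $q$ is $L'$-Lipschitz. (\textbf{Regularity})
\end{enumerate}
Then for every $t$ and every $\eta>0$,
\begin{equation}
\label{eq:sgd}
E^{(t+1)}\le E^{(t)}
+\underbrace{\eta|\alpha|\,|x_t-y_t|}_{\text{gradient error}}
+\underbrace{\frac{|\alpha|L'L_+}{2L_-}\,\eta^2x_t^2}_{\text{convexity error}}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:sgd}, and Appendix \ref{app:momentum} adds momentum. The second theorem treats Adam, where nothing is adjusted.

\begin{theorem}
\label{thm:adam}
Train the two networks with Adam as in Table \ref{tab:models}, and assume:
\begin{enumerate}[label=\thetheorem.\arabic*,leftmargin=4em]
\item $q(w)\ge L_->0$ for all $w$. (\textbf{Lower bound})
\item $q$ is $L'$-Lipschitz. (\textbf{Regularity})
\end{enumerate}
Then for each $t$, as $\eta\to0$,
\begin{equation}
\label{eq:adambound}
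E^{(t+1)}\le E^{(t)}
+\underbrace{\big|g^{(t)}(x,\eta)-g^{(t)}(y,\eta)\big|}_{\text{gradient error}}
+\underbrace{O(\eta^2)}_{\text{convexity error}}.
\end{equation}
If $\beta_2>0$, then for every $\eta>0$ and arbitrary gradients the last term can be taken to be
\begin{equation}
\label{eq:constant}
KA_t\,(A_0+\dots+A_{t-1})\,\eta^2,
\qquad\text{where}\quad A_j:=\sum_{i=0}^j\frac{a_{j,i}}{\sqrt{b_{j,i}}}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:adam}.

\subsection{On the Assumptions and Strength of Theorems \ref{thm:sgd} and \ref{thm:adam}}

\textbf{The assumptions are unchanged:} Both theorems have the hypotheses of their counterparts in \cite{smlh}. We write $|\alpha|$ because the SGD hypothesis formally allows $q<0$. For a positive estimator, $\alpha>0$.

\textbf{The printed SGD constant needs a correction:} The convexity error stated in \cite{smlh} is
\begin{equation}
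\label{eq:printed}
P:=\frac{L'}{2}\left(\frac{\eta L_+x_t}{L_-}\right)^2.
\end{equation}
The proof there drops $\alpha$ from the Lipschitz constant of $M'$, so it establishes the bound with $|\alpha|P$. The bound with $P$ is false in general (Appendix \ref{app:constant}). Our convexity error equals $(L_-/L_+)\,|\alpha|P$, and so it is never larger than the corrected one.

\textbf{The printed SGD bound follows after a normalization:} Equation \ref{eq:sgd} implies the printed inequality whenever $0<\alpha\le L_+/L_-$. This covers every binary quantizer. It also covers every positive multi-bit estimator with $L_-\le1$, because $\alpha$ is a harmonic mean of $q$ and hence at most $L_+$. The condition $L_-\le1$ is automatic if $\hat Q$ rises by at most $\Delta$ across a bin. It can always be arranged, since $L_-$ may be replaced by $\min(L_-,1)$.

\textbf{The Adam constant must depend on the step:} The argument in \cite{smlh} expands in $\eta$ with $t$ fixed, and Equation \ref{eq:adambound} has the same meaning. Under these hypotheses no constant works for all $t$, even for a single bounded gradient sequence (Theorem \ref{thm:lower}). Theorem \ref{thm:uniform} gives extra conditions under which one does.

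\textbf{The convention $\epsilon=0$ is needed:} If $\epsilon>0$ is added to the denominator of Equation \ref{eq:adam} and $x_0=y_0=1$, then
\[
E^{(1)}=\eta\left|\frac{q(w_0)}{q(w_0)+\epsilon}-\frac1{1+\epsilon}\right|,
\]
which is of order $\eta$ unless $q(w_0)=1$.

\section{Implications}

\textbf{For practitioners.} With Adam, the convexity error can be bounded before training from $L'/L_-$, $\beta_1$, $\beta_2$, $\eta$ and the step number. As in \cite{smlh}, the theorems do not bound the gradient error, which can be of order $\eta$ once the quantized weights of the two networks differ.

\textbf{For researchers.} The Adam proof uses little about the denominator. It works for any norm $N$ that is nondecreasing in each $|z_i|$, with $\sqrt{b_{t,i}}$ replaced by the value of $N$ at the $i$th coordinate vector. The coefficients $a_{t,i}$ may be any nonnegative numbers, so they can absorb a learning rate schedule. The same paragraph therefore proves the corresponding theorem for RMSProp, AdaGrad, AdaMax and AMSGrad, with $\epsilon=0$ and accumulators starting at zero.

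\appendix

\section{Proof of Theorem \ref{thm:sgd}}
\label{app:sgd}

\begin{proof}
Let $h=w_{t+1}-w_t=-\eta x_tq(w_t)$. Since $M'=\alpha/q$,
\begin{equation}
\label{eq:sgdidentity}
M(w_{t+1})-M(w_t)=-\alpha\eta x_t\int_0^1\frac{q(w_t)}{q(w_t+sh)}\,ds.
\end{equation}
By Equation \ref{eq:ratio}, the integral is $1+\delta$ with $|\delta|\le K|h|/2\le KL_+\eta|x_t|/2$. Subtracting $u_{t+1}-u_t=-\alpha\eta y_t$ gives
\[
M(w_{t+1})-u_{t+1}=\big(M(w_t)-u_t\big)-\alpha\eta(x_t-y_t)-\alpha\eta x_t\delta,
\]
and the triangle inequality yields Equation \ref{eq:sgd}.
\end{proof}

\section{Proof of Theorem \ref{thm:adam}}
\label{app:adam}

\begin{proof}
Let $z_i=q(w_i)x_i$ and $r_t=g^{(t)}(z,\eta)-g^{(t)}(x,\eta)$. Since
\[
w_{t+1}-u_{t+1}=(w_t-u_t)+\big(g^{(t)}(x,\eta)-g^{(t)}(y,\eta)\big)+r_t,
\]
it suffices to bound $|r_t|$. If $\|x\|_t=0$, then $\|z\|_t=0$ and $r_t=0$. Otherwise $\|z\|_t/\|x\|_t$ lies between the least and the greatest of $q(w_0),\dots,q(w_t)$. By the intermediate value theorem,
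\begin{equation}
\label{eq:ivt}
\|z\|_t=q(\xi)\,\|x\|_t
\end{equation}
for some $\xi$ in the smallest interval $I_t$ containing $w_0,\dots,w_t$. Put $c_i=a_{t,i}x_i/\|x\|_t$. Equations \ref{eq:adam} and \ref{eq:ratio} now give
\begin{equation}
\label{eq:adamidentity}
r_t=-\eta\sum_{i=0}^t c_i\left(\frac{q(w_i)}{q(\xi)}-1\right),
\qquad\text{so}\qquad
|r_t|\le\eta K\,|I_t|\sum_{i=0}^t|c_i|.
\end{equation}
Suppose $\beta_2>0$. Every sequence $v$ satisfies $\sqrt{b_{j,i}}\,|v_i|\le\|v\|_j$ for $i\le j$, and hence $\sum_i a_{j,i}|v_i|\le A_j\|v\|_j$. Taking $v=x$ gives $\sum_i|c_i|\le A_t$. Taking $v=z$ gives $|w_{j+1}-w_j|\le\eta A_j$, so $|I_t|\le\eta(A_0+\dots+A_{t-1})$. Substituting these two bounds into Equation \ref{eq:adamidentity} gives Equation \ref{eq:constant}.

\emph{The degenerate case $\beta_2=0$.} Each $x_i$ ranges over a finite set independent of $\eta$, because it is a function of the quantized weights. Thus $\sum_i|c_i|=O(1)$ and $g^{(t)}(x,\eta)=O(\eta)$. If $|I_t|=O(\eta)$, then Equation \ref{eq:adamidentity} gives $r_t=O(\eta^2)$, and therefore $|I_{t+1}|=O(\eta)$. Induction from $|I_0|=0$ finishes the proof.
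\end{proof}

\section{Theorem \ref{thm:sgd} for SGD with momentum}
\label{app:momentum}

With momentum $\beta\in[0,1)$, the update rule is $g^{(t)}(z,\eta)=-\eta(1-\beta)\sum_{i=0}^t\beta^{t-i}z_i$. The next statement is an explicit form of \cite[Theorem D.3]{smlh}, which also assumes bounded gradients.

\begin{theorem}
Use this update rule in the setting of Theorem \ref{thm:sgd}, and suppose that $|x_i|\le G$ for all $i$. Then
\[
E^{(t+1)}\le E^{(t)}+\eta|\alpha|\Big|(1-\beta)\sum_{i=0}^t\beta^{t-i}(x_i-y_i)\Big|
+\frac{1+\beta}{2(1-\beta)}\,|\alpha|KL_+G^2\eta^2.
\]
\end{theorem}

\begin{proof}
With $h=w_{t+1}-w_t$, Equation \ref{eq:sgdidentity} becomes
\[
M(w_{t+1})-M(w_t)=-\alpha\eta(1-\beta)\sum_{i=0}^t\beta^{t-i}x_i\int_0^1\frac{q(w_i)}{q(w_t+sh)}\,ds.
\]
Every step has length at most $\eta L_+G$. By Equation \ref{eq:ratio}, the $i$th integral is therefore within $K\eta L_+G\,(t-i+\tfrac12)$ of $1$. Subtract the step of $STE$-net and use $(1-\beta)\sum_{k\ge0}\beta^k(k+\tfrac12)=\frac{1+\beta}{2(1-\beta)}$.
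\end{proof}

\section{On the constant in Theorem \ref{thm:sgd}}
\label{app:constant}

This example shows that Equation \ref{eq:printed} is not always a valid convexity error. Take a multi-bit quantizer with $\Delta=1$ and $q(w)=5+\sin2\pi w$. Then $L_-=4$, $L_+=6$, $L'=2\pi$ and $\alpha\ge4$. Let the loss be the quantized weight itself, so that $x_0=y_0=1$, and let $w_0=0$. Both $E^{(0)}$ and the gradient error vanish. Equation \ref{eq:sgdidentity} gives
\[
E^{(1)}=\alpha\eta\left|\int_0^1\Big(\frac{5}{5-\sin(10\pi\eta s)}-1\Big)ds\right|=\alpha\pi\eta^2+O(\eta^3).
\]
For small $\eta$ this exceeds $P=\tfrac94\pi\eta^2$.

\section{On the dependence on $t$ in Theorem \ref{thm:adam}}

\begin{theorem}
\label{thm:lower}
Let $\beta_1=0$ and $0<\beta_2<1$. There are a cyclical estimator satisfying the assumptions of Theorem \ref{thm:adam} and a bounded gradient sequence $x=y$, independent of $\eta$, such that whenever $t$ is a power of two,
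\[
\lim_{\eta\to0}\frac{E^{(t+1)}-E^{(t)}}{\eta^2}\ge\frac{\sqrt t}{18}.
\]
\end{theorem}

\begin{proof}
Take $\Delta=1$, $q(w)=1-\sin(2\pi w)/(2\pi)$ and $w_0=0$. Let $d_j=j$ if $j$ is a power of two, and $d_j=1$ otherwise. At step $j$ use a linear loss of slope $(\beta_2^jd_j)^{1/2}$, so that $x_j$ and $y_j$ both equal this bounded slope. Put
\[
S_k=\sum_{j\le k}d_j,\qquad p_k=\frac{x_k}{\|x\|_k},\qquad s_k=\sum_{j<k}p_j.
\]
Since $b_{k,j}\le\beta_2^{k-j}$, we have $p_k\ge(d_k/S_k)^{1/2}$. The two updates are
\[
u_{k+1}-u_k=-\eta p_k,
\qquad
w_{k+1}-w_k=-\eta p_k\,\frac{q(w_k)}{\big(\sum_{j\le k}d_j\,q(w_j)^2/S_k\big)^{1/2}}.
\]
For fixed $j$, Theorem \ref{thm:adam} gives $w_j=-\eta s_j+O(\eta^2)$, so $q(w_j)=1+\eta s_j+O(\eta^2)$. Step $k$ therefore increases $u-w$ by $\kappa_k\eta^2+O(\eta^3)$, where
\[
\kappa_k=p_k\sum_{j\le k}\frac{d_j}{S_k}(s_k-s_j)\ge0.
\]
Hence $E^{(t)}/\eta^2\to\sum_{k<t}\kappa_k$, and the limit in the statement is $\kappa_t$. If $t$ is a power of two, then $S_t\le3t$. This gives $p_t\ge1/\sqrt3$ and $p_k\ge1/\sqrt{3t}$ for $k\le t$, so
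\[
\kappa_t\ge\frac1{\sqrt3}\sum_{j\le t}\frac1{3t}\cdot\frac{t-j}{\sqrt{3t}}=\frac{t+1}{18\sqrt t}.\qedhere
\]
\end{proof}

The second moment tends to zero in this example. When it stays away from zero, the identities of Appendix \ref{app:adam} give a bound independent of $t$.

\begin{theorem}
\label{thm:uniform}
In Theorem \ref{thm:adam}, suppose also that $\beta_1^2<\beta_2$, that $|x_i|\le G$ for $i\le t$, and that $\|x\|_t\ge\sigma>0$. Put
\[
\gamma=\frac{\beta_1}{\sqrt{\beta_2}},\qquad
A=\frac1{(1-\gamma)\sqrt{1-\beta_2}},\qquad
B=\Big(\sum_{k\ge0}k^2\beta_2^k\Big)^{1/2}.
\]
Then the convexity error can be taken to be $KA^2\big(\frac{\gamma}{1-\gamma}+\frac{BG}{\sigma}\big)\eta^2$.
\end{theorem}

\begin{proof}
We have $a_{j,i}/\sqrt{b_{j,i}}\le\gamma^{j-i}/\sqrt{1-\beta_2}$. Thus $A_j\le A$ for all $j$, and $|q(w_i)-q(w_t)|\le L'A\eta\,(t-i)$. By Equation \ref{eq:ivt} and the reverse triangle inequality,
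\[
|q(\xi)-q(w_t)|\le\frac{\|z-q(w_t)x\|_t}{\|x\|_t}\le L'A\eta\,\frac{BG}{\sigma}.
\]
The identity in Equation \ref{eq:adamidentity}, together with $|c_i|\le a_{t,i}/\sqrt{b_{t,i}}$, now gives
\[
|r_t|\le KA\eta^2\sum_{k\ge0}\frac{\gamma^k}{\sqrt{1-\beta_2}}\Big(k+\frac{BG}{\sigma}\Big)
=KA^2\Big(\frac{\gamma}{1-\gamma}+\frac{BG}{\sigma}\Big)\eta^2.\qedhere
\]
\end{proof}

\end{document}
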